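# Sublevel Sets in Optimal and Robust Control: Degenerate Policies, the Boundary, and Hidden Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Quadratic Gaussian (LQG) and $\mathcal H_\infty$ policy optimization are known to behave like convex problems on non-degenerate policies. Two things escape this description: the degenerate policies, and the boundary of the stabilizing set, where the costs are discontinuous. We determine how each affects the shape of the sublevel sets, for both costs. The boundary has no effect: at every policy order, the homotopy type changes only at costs of stationary points, and the minimum is attained. Degenerate policies have no effect modulo similarity: at order at least the plant order $n$, all nonempty sublevel sets are contractible, and Jensen's inequality holds up to any $\varepsilon$ along a continuous family of paths. In state-space parameters, however, degenerate policies carry the topology of every reduced-order problem. Above the optimal cost, mod 2 homology changes at exactly the same levels for all orders $q\ge n-1$. Extra controller states push these changes to higher degree but never remove one.

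## 1 Introduction

Direct policy search optimizes the parameters of a feedback controller without first changing variables. The resulting problems are nonconvex, but their landscapes are often benign. For the linear quadratic regulator, gradient descent converges globally [22]. With partial observations the policy is dynamic, and the picture is less complete.

Zheng, Pai and Tang [1, 2] treat LQG and $\mathcal H_\infty$ control together. They call a full-order policy *non-degenerate* if its cost has a Lyapunov certificate with an invertible off-diagonal block. Up to similarity, these policies and their certificates form a convex set, and every non-degenerate stationary point is globally optimal. They also identify two defects:

- Degenerate policies lie outside the convex description and include saddle points. They have measure zero for LQG, and conjecturally for $\mathcal H_\infty$ control.
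- The costs are not coercive. They can have both finite and infinite limits at a single boundary point.

A convex function has contractible sublevel sets. In this paper we ask how much of this property survives each defect. The question matters because a change in the topology of sublevel sets obstructs every continuous descent procedure, even when it originates in a null set.

### 1.1 Our contributions

All results hold for both costs. Here $n$ is the plant order and $q$ is the policy order.

1. **The boundary is harmless.** For every $q$, the sublevel sets keep their homotopy type across any interval free of stationary values, and an optimal policy of order $q$ exists whenever a stabilizing one does (Theorem 4.1).

2. **Hidden convexity extends to degenerate policies modulo similarity.** For $q\ge n$, in transfer-function coefficients, all nonempty sublevel sets are contractible. Any two policies are joined, continuously in the endpoints, by a path satisfying Jensen's inequality up to $\varepsilon$ (Theorem 5.1). For LQG this can fail at $q=n-1$.

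3. **In state-space parameters, no order removes the obstructions.** The sublevel sets are $(q-n-1)$-connected for $q\ge n$, yet their total Betti number never decreases with $q$ (Theorem 5.2). Above the optimum, all orders $q\ge n-1$ have the same homological transitions (Theorem 5.3). Jensen paths cannot exist for every $\varepsilon$ unless a static policy is globally optimal (Corollary 5.1).

### 1.2 Related work

**Topology of policy sets.** Tang, Zheng and Li [3] showed that the full-order stabilizing set has at most two path components, which are related by similarity. Hu and Zheng [4] extended this to sublevel sets. Both papers lift to a convex set, as we do, and both concern path components. Static gains are studied in [8], and the quotient manifold of minimal policies in [7]. For scalar Nevanlinna–Pick interpolation, solutions of bounded degree are parameterized in [9], which is the closest precedent we know for Theorem 5.1. See also [25] on obstructions to convexification.

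**Stationary points and fixed-order design.** Zheng and Tang [5] proved that full-order LQG has no spurious local minima. Soleymani and Jaillet [6] gave suboptimality bounds for $\mathcal H_\infty$ control on compact sets of non-degenerate policies. Theorem 4.1 needs neither compactness nor non-degeneracy, and covers reduced orders. Necessary conditions for fixed-order LQG go back to [12]. Existence of optimal fixed-degree $\mathcal H_2$ approximants is proved in [13].

**Tools.** Elimination of the controller and the resulting rank condition are due to [10, 11]; for nonstrict elimination see [14]. We also use Rantzer's frequency decomposition [15], norm-balanced realizations [16, 17], and Smith theory [18]. Rank-by-rank arguments like the one for Theorem 5.3 are familiar from quadratic maps [23] and orthogonal group actions [24].

### 1.3 Paper outline

Section 2 states the problem, and Section 3 builds a model of the sublevel sets. Section 4 treats the boundary, Section 5 treats degenerate policies, and Section 6 concludes. The longer proofs are in the appendix.

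**Notations.** We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\mathrm{St}(r,q)=\{U\in\mathbb R^{r\times q}:UU^\top=I\}$. Homology has coefficients in $\mathbb F_2$. The sum of the Betti numbers is $b(\cdot)$, the Euler characteristic is $\chi(\cdot)$, and $H_c^*$ is cohomology with compact supports.

## 2 Motivations and Problem Statement

### 2.1 System dynamics and policies

As in [1], consider
$$\dot x=Ax+Bu+W^{1/2}w,\qquad y=Cx+V^{1/2}v,\qquad z=(Q^{1/2}x,\,R^{1/2}u),\qquad x\in\mathbb R^n .$$

**Assumption 1.** We have $Q,W\succeq0$ and $R,V\succ0$. The pairs $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(C,A)$ and $(Q^{1/2},A)$ are observable.

A policy of order $q\ge0$ is $\dot\xi=A_K\xi+B_Ky$, $u=C_K\xi+D_Ky$, written $K=\begin{bmatrix}D_K&C_K\\B_K&A_K\end{bmatrix}$. The closed loop $\mathbf T$ from $d=(w,v)$ to $z$ has matrices
$$A_{\rm cl}=\begin{bmatrix}A+BD_KC&BC_K\\B_KC&A_K\end{bmatrix},\qquad B_{\rm cl}=\begin{bmatrix}W^{1/2}&BD_KV^{1/2}\\0&B_KV^{1/2}\end{bmatrix},$$
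$$C_{\rm cl}=\begin{bmatrix}Q^{1/2}&0\\R^{1/2}D_KC&R^{1/2}C_K\end{bmatrix},\qquad D_{\rm cl}=\begin{bmatrix}0&0\\0&R^{1/2}D_KV^{1/2}\end{bmatrix}.$$

In the **LQG case** we require $D_K=0$ and set $J_q(K)=\|\mathbf T\|_{\mathcal H_2}$. In the **$\mathcal H_\infty$ case**, $D_K$ is free and $J_q(K)=\|\mathbf T\|_{\mathcal H_\infty}$. In either case, $\mathcal C_q$ is the open set of admissible policies with $A_{\rm cl}$ Hurwitz.

The cost is locally Lipschitz on $\mathcal C_q$. A policy is *stationary* if $0$ lies in its Clarke subdifferential, and its cost is then a *stationary value*. The cost is invariant under the similarity transformations
$$\mathscr T_T(K)=\operatorname{diag}(I,T)\,K\operatorname{diag}(I,T^{-1}),\qquad T\in\mathrm{GL}_q .$$

### 2.2 Problem statements

For $0<\gamma\le\infty$, let
$$S_q(\gamma)=\{K\in\mathcal C_q:J_q(K)<\gamma\},\qquad J_q^\star=\inf_{\mathcal C_q}J_q,\qquad J^\star=\inf_qJ_q^\star .$$
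We have $J^\star>0$. Indeed, $Q^{1/2}x=Q^{1/2}(sI-A)^{-1}(W^{1/2}w+Bu)$ bounds $\|\mathbf T(j\omega)\|$ below by a function that is independent of $K$ and positive almost everywhere.

We study two questions.

1. Can the topology of $S_q(\gamma)$ change because of the boundary, with no stationary point responsible?
2. What topology do degenerate policies add, before and after similar policies are identified?

## 3 Strict LMIs and a Model of the Sublevel Sets

### 3.1 Certificates and elimination

For $P\succ0$ of size $n+q$, define $\Phi(K,P,\gamma)$ in the $\mathcal H_\infty$ and LQG cases, respectively, as
$$\begin{bmatrix}A_{\rm cl}^\top P+PA_{\rm cl}&PB_{\rm cl}&C_{\rm cl}^\top\\B_{\rm cl}^\top P&-\gamma I&D_{\rm cl}^\top\\C_{\rm cl}&D_{\rm cl}&-\gamma I\end{bmatrix},\qquad \operatorname{diag}\!\left(\begin{bmatrix}A_{\rm cl}^\top P+PA_{\rm cl}&PB_{\rm cl}\\B_{\rm cl}^\top P&-\gamma I\end{bmatrix},\ \operatorname{tr}(C_{\rm cl}P^{-1}C_{\rm cl}^\top)-\gamma\right).$$
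Then $K\in S_q(\gamma)$ if and only if $\Phi\prec0$ for some $P\succ0$ [1, Lemmas 3.1, 3.2]. This inequality is convex in $K$ and in $P$ separately.

Replacing $K$ by $\mathscr T_T(K)$ and $P$ by $\operatorname{diag}(I,T)^{-\top}P\operatorname{diag}(I,T)^{-1}$ changes $\Phi$ by a congruence. The choice $T=P_{22}^{1/2}$ brings $P$ to the form
$$P(Y,N)=\begin{bmatrix}Y&N\\N^\top&I\end{bmatrix},\qquad X:=(Y-NN^\top)^{-1}\succ0 .$$

In the $\mathcal H_\infty$ case, put $\theta=(Y,N)$ and $F(\theta,\gamma)=\operatorname{diag}(F_1,F_2)$, where
$$\begin{aligned}F_1&=A^\top Y+YA+\gamma^{-1}(YWY+Q)-\gamma C^\top V^{-1}C,\\F_2&=AX+XA^\top+\gamma^{-1}(XQX+W)-\gamma BR^{-1}B^\top .\end{aligned}$$
In the LQG case, put $\theta=(Y,N,L)$, where $L$ stands for $C_K$, and $F=\operatorname{diag}(F_1,F_2,F_3)$, where
$$\begin{aligned}F_1&=A^\top Y+YA+\gamma^{-1}YWY-\gamma C^\top V^{-1}C,\\F_2&=AX+XA^\top-BLN^\top X-XNL^\top B^\top+\gamma^{-1}W,\\F_3&=\operatorname{tr}(QX)+\operatorname{tr}\big(RL(I+N^\top XN)L^\top\big)-\gamma .\end{aligned}$$
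We always assume $Y\succ NN^\top$.

**Lemma 3.1.**

1. Some $K$ satisfies $\Phi(K,P(Y,N),\gamma)\prec0$ if and only if $F(\theta,\gamma)\prec0$ (for some $L$, in the LQG case).
2. This condition has the form $(X,Y,\gamma)\in\mathcal D$, where $\mathcal D$ is a convex subset of $\{X\succ0,\ Y\succeq X^{-1},\ \gamma>0\}$ that does not depend on $q$.
3. If $N$ has full column rank and $F(\theta,\gamma)\preceq0$, then some $K$ satisfies $\Phi(K,P(Y,N),\gamma)\preceq0$, with $C_K=L$ in the LQG case.

The first two statements are essentially classical [10, 11]. Appendix B.1 proves all three.

### 3.2 The model

The convex sets $\mathcal D(\gamma)=\{(X,Y):(X,Y,\gamma)\in\mathcal D\}$ increase with $\gamma$. Let $\mathcal D(\infty)$ be their union, and set
$$\Omega_q(\gamma)=\{(Y,N):N\in\mathbb R^{n\times q},\ Y\succ NN^\top,\ (X,Y)\in\mathcal D(\gamma)\}.$$
This is an open semialgebraic set, on which $U\in O(q)$ acts by $N\mapsto NU^\top$.

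**Theorem 3.1.** *For all $q$ and $\gamma$, the sets $S_q(\gamma)$ and $\Omega_q(\gamma)$ are $O(q)$-equivariantly homotopy equivalent, compatibly with the inclusions in $\gamma$.*

*Proof.* Let $\mathcal P$ be the open set of pairs $(K,P)$ with $\Phi\prec0$; for $\gamma=\infty$, take the union over finite $\gamma$. Let $\mathcal P^0$ be its subset where $P_{22}=I$. Normalization identifies $\mathcal P$ equivariantly with $\mathcal P^0\times\{P_{22}\succ0\}$, so $\mathcal P^0$ is an equivariant deformation retract of $\mathcal P$.

The projections $\mathcal P\to S_q(\gamma)$ and $\mathcal P^0\to\Omega_q(\gamma)$ are onto and have convex fibers. By Lemma A.1, they are equivariant homotopy equivalences. Both commute with the inclusions in $\gamma$. ∎

Since $\operatorname{rank}N\le n$, we recover $J^\star=J_n^\star$.

## 4 The Effect of the Boundary

Sequences of bounded cost can leave every compact subset of $\mathcal C_q$, and their costs need not converge to the cost of the limiting transfer function [1, Examples 4.1, 5.2]. So the usual hypotheses of Morse theory fail. Its first conclusion holds nevertheless.

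**Theorem 4.1.** *Let $q\ge0$.*

1. *Let $0<\gamma_1<\gamma_2\le\infty$. If $J_q$ has no stationary value in $[\gamma_1,\gamma_2]$, then the inclusion $S_q(\gamma_1)\subset S_q(\gamma_2)$ is a homotopy equivalence.*
2. *If $\mathcal C_q\neq\varnothing$, then $J_q^\star$ is attained.*

The proof, in Appendix B.2, uses the fact that $\{F\preceq0\}$ is compact. We show that each of its points either has a direction into $\{F\prec0\}$ or yields a stationary *stabilizing* policy, possibly of lower order. The inward directions are then patched into a flow.

Non-degenerate stationary points are globally optimal [1, Theorems 4.2, 5.2; 2]. This gives the following consequence.

**Corollary 4.1.** *If $J^\star<\gamma_1<\gamma_2$ and $S_n(\gamma_1)\subset S_n(\gamma_2)$ is not a homotopy equivalence, then $[\gamma_1,\gamma_2]$ contains the cost of a degenerate stationary point.*

## 5 The Effect of Degenerate Policies

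### 5.1 Hidden convexity modulo similarity

Let $a_K(s)=\det(sI-A_K)$, and let $\mathbf K(s)$ be the transfer matrix of the policy. Write $\pi(K)$ for the coefficient vector of the polynomials $a_K$ and $a_K\mathbf K$. This vector is invariant under similarity. It determines the cost, and it determines stability because
$$\det(sI-A_{\rm cl})=\det(sI-A)\,a_K(s)\det\!\big(I-\mathbf K(s)C(sI-A)^{-1}B\big).$$
Thus $J_q$ is defined on $\mathcal Z_q=\pi(\mathcal C_q)$, which we give the Euclidean topology. With one input or one output, these are the usual denominator and numerator coefficients.

**Theorem 5.1.** *Let $q\ge n$.*

1. *For every $\gamma\in(J^\star,\infty]$, the set $\{\zeta\in\mathcal Z_q:J_q(\zeta)<\gamma\}$ is contractible.*
2. *For every $\varepsilon>0$, there is a continuous $\Gamma:\mathcal Z_q\times\mathcal Z_q\times[0,1]\to\mathcal Z_q$ with $\Gamma(\zeta_0,\zeta_1,i)=\zeta_i$ for $i=0,1$ and*
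$$J_q(\Gamma(\zeta_0,\zeta_1,t))\le(1-t)J_q(\zeta_0)+tJ_q(\zeta_1)+\varepsilon .\tag{1}$$

No policy is excluded. In the model, dividing by $O(q)$ forgets $N$ and leaves the convex set $\mathcal D(\gamma)$. Balanced realizations carry this over to $\mathcal Z_q$; see Appendix B.3.

### 5.2 Obstructions in state-space parameters

**Theorem 5.2.**

1. *For $q\ge n$ and $\gamma>J^\star$, the set $S_q(\gamma)$ is $(q-n-1)$-connected. If also $\gamma\le J_{n-1}^\star$, it is homotopy equivalent to $\mathrm{St}(n,q)$.*
2. *For all $q$ and $\gamma$, we have $b(S_q(\gamma))\le b(S_{q+1}(\gamma))$, and the two numbers have the same parity.*
3. *For all $q$ and $\gamma$, we have $\chi(S_{q+2}(\gamma))=\chi(S_q(\gamma))$.*

*Proof.* We work in $\Omega_q(\gamma)$. The map $N\mapsto(NN^\top)^{-1/2}N$ identifies the part where $\operatorname{rank}N=n$ with
$$\big(\mathcal D(\gamma)\cap\{Y\succ X^{-1}\}\big)\times\mathrm{St}(n,q).$$
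The first factor is convex and nonempty, and the second is $(q-n-1)$-connected. The rest of $\Omega_q(\gamma)$ is a finite union of submanifolds of codimension at least $q-n+1$. Spheres of dimension at most $q-n$ can be moved off it, and it is empty if $\gamma\le J_{n-1}^\star$. This proves 1.

Negating the last column of $N$ is an involution of $\Omega_{q+1}(\gamma)$ with fixed set $\Omega_q(\gamma)$. Rotating the last two columns is a circle action on $\Omega_{q+2}(\gamma)$ with the same fixed set. Fact A.1 gives 2 and 3. ∎

In particular, at every even order the Euler characteristic equals that of the static problem.

We say that order $q$ has a *transition* between $\gamma_1<\gamma_2$ if $S_q(\gamma_1)\subset S_q(\gamma_2)$ does not induce an isomorphism in homology.

**Theorem 5.3.** *Let $0<\gamma_1<\gamma_2\le\infty$.*

1. *If order $q$ has a transition between $\gamma_1$ and $\gamma_2$, so does every higher order.*
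2. *If $\gamma_1>J^\star$ and some order has such a transition, so does order $n-1$.*

*Hence, above the optimal cost, all orders $q\ge n-1$ have the same transitions.*

The proof is in Appendix B.4. For example, order $r$ has a transition whenever $\gamma_1\le J_r^\star<\gamma_2$, since its sublevel set becomes nonempty. So every finite reduced-order optimal cost marks a transition of the full-order landscape. In the $\mathcal H_\infty$ case this includes the optimum of static output feedback, for which even feasibility is NP-hard [21].

**Corollary 5.1.** *Suppose $J^\star<J_0^\star\le\infty$ and $q\ge n$. For some $\varepsilon>0$, no continuous family of paths satisfying (1) exists with $\mathcal C_q$ in place of $\mathcal Z_q$.*

*Proof.* The function $J_q$ is continuous and semialgebraic. By Hardt's theorem [20, Section 9.3], it is a trivial fibration over each interval complementary to a finite set of levels. So we can choose $J^\star<\gamma<\gamma+\varepsilon<J_0^\star$ with $S_q(\gamma)\subset S_q(\gamma+\varepsilon)$ a homotopy equivalence.

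Paths satisfying (1) and ending at a fixed point of $S_q(\gamma)$ would make this inclusion null-homotopic. Then $b(S_q(\gamma))=1$, and Theorem 5.2(2) gives $b(S_0(\gamma))=1$. But $S_0(\gamma)$ is empty. ∎

### 5.3 Examples

**Example 5.1 (The scalar instance of [1]).** Let $A=-1$ and $B=C=Q=R=W=V=1$.

For LQG, $J^\star\approx0.6966$ and $J_0^\star=1/\sqrt2$. Between these levels, $S_q(\gamma)$ has the homotopy type of the sphere $S^{q-1}$ for $q\ge1$. The only transition above $J^\star$ occurs at $1/\sqrt2$, the cost of the saddle in [1, Example 4.5].

For $\mathcal H_\infty$ control, a static policy is optimal [1], and $\Omega_0(\gamma)$ is an intersection of intervals. So no order has a transition above $J^\star$. In particular, none occurs at the boundary limit $(1+\sqrt5)/2$ found in [1, Example 5.2].

**Example 5.2 (The order in Theorem 5.1 is sharp for LQG).** This example is from [5, Example 3.2]. Take a minimal realization of $(s+1)/(s^2+1)$ with identity weights. For $a=A_K$ and $c=B_KC_K$, the closed-loop polynomial at order one is $s^3-as^2+(1-c)s-(a+c)$. Therefore
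$$\mathcal Z_1\cong\{a<-1,\ c<0\}\cup\{-1<a<0,\ 0<c<-a\},$$
which is disconnected.

**Example 5.3 (A stable plant with exponentially many holes).** Consider the $\mathcal H_\infty$ case with identity weights and the stable plant
$$\frac{s^2+s+3}{s^3+3s^2+3s+7}.$$
The gain $u=(3-t)y$ gives the polynomial $s^3+ts^2+ts+3t-2$, which is Hurwitz exactly for $t\in(2/3,1)\cup(2,\infty)$. Hence $\chi(\mathcal C_q)=2$ for every even $q$.

Now take $k$ decoupled copies, so that $n=3k$. Changing the signs of $(u_i,y_i)$ gives $k$ commuting involutions of $\mathcal C_0$. Their common fixed set consists of the diagonal stabilizing gains and has $2^k$ components. By Fact A.1 and Theorem 5.2,
$$b(\mathcal C_q)\ge2^{n/3}\quad\text{for every }q .$$
For $q\ge n$, the set $\mathcal Z_q$ is nevertheless contractible.

## 6 Conclusions

The two defects identified in [1] play different roles. The boundary never changes the topology of the sublevel sets. Degenerate policies do change it, exactly where the problem of order $n-1$ does, and at orders $q\ge n$ these changes vanish modulo similarity.

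We have not determined when $\varepsilon=0$ is possible in (1), or whether order $n-1$ suffices in Theorem 5.1 for $\mathcal H_\infty$ control. Our deformations use the plant model and do not prove convergence of any particular gradient method.

# Appendix

## A Fundamentals of Topology

**Lemma A.1.** *Let a compact group act linearly on Euclidean spaces $E$ and $E'$. Let $\mathcal O\subset E\times E'$ be open and invariant, with convex fibers over $E$. Then the projection of $\mathcal O$ onto its image has a continuous equivariant section and is an equivariant homotopy equivalence.*

*Proof.* Constant sections exist locally. Patch them by a partition of unity and average over the group. Straight lines in the fibers retract $\mathcal O$ onto the resulting section. ∎

**Fact A.1** ([18, Chapter III]). Let $M$ be a locally compact semialgebraic set, invariant under a linear involution with fixed set $M'\subset M$. Then
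$$b(M')\le b(M),\qquad b(M')\equiv b(M)\pmod2,\qquad \dim H_c^*(M')\le\dim H_c^*(M).$$
If instead $M'$ is the fixed set of a linear circle action, then $\chi(M')=\chi(M)$.

**Fact A.2** (Duality [19, Chapter V]). For open sets $U_1\subset U_2\subset\mathbb R^D$, we have $H_k(U_2,U_1)\cong H_c^{D-k}(U_2\setminus U_1)$.

## B Technical Proofs

### B.1 Proof of Lemma 3.1

For $\nu=(x,\xi,w,v,z_1,z_2)$, put $\rho=Yx+N\xi$ and $\eta=N^\top x+\xi$. In the $\mathcal H_\infty$ case,
$$\nu^\top\Phi\nu=2\rho^\top(Ax+W^{1/2}w)+2z_1^\top Q^{1/2}x-\gamma\|(w,v,z_1,z_2)\|^2+2\alpha^\top\Xi\beta,$$
where
$$\Xi=K,\qquad \alpha=(B^\top\rho+R^{1/2}z_2,\ \eta),\qquad \beta=(Cx+V^{1/2}v,\ \xi).$$
In the LQG case, the second block of $\Phi$ equals $F_3$. For the first block, delete $z_1,z_2$, add $2\rho^\top BL\xi$, and take $\Xi=[B_K\ \ A_K]$ and $\alpha=\eta$.

On $\{\beta=0\}$ and on $\{\alpha=0\}$, the form does not depend on $\Xi$. On the second subspace, $x=X\rho$ and $\xi=-N^\top X\rho$. Fix $x$ on the first subspace and $\rho$ on the second. The remaining free variables have quadratic coefficient $-\gamma I$, and maximizing over them gives $x^\top F_1x$ and $\rho^\top F_2\rho$.

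Thus the form is negative (semi)definite on these subspaces exactly when $F_1$ and $F_2$ are. The maximizers are $E_1x$ and $E_2\rho$, where each $E_i(\theta)$ is injective and smooth in $\theta$, and
$$F_i=E_i^\top\Phi E_i\quad\text{for every }\Xi .\tag{2}$$
This proves necessity in statement 1.

Suppose $N$ has full column rank. The sum of the two subspaces contains every vector with $\xi=0$, and $\xi=-N^\top x$ takes all values on $\{\alpha=0\}$. So the sum is the whole space. Decompose it as $\mathcal S_0\oplus\mathcal S_1\oplus\mathcal S_2$, with
$$\{\alpha=0\}=\mathcal S_0\oplus\mathcal S_1,\qquad\{\beta=0\}=\mathcal S_0\oplus\mathcal S_2 .$$
The map $\beta$ is injective on $\mathcal S_1$, and $\alpha$ is injective on $\mathcal S_2$. Hence $\Xi$ changes only the $(1,2)$ block of the form and its transpose, and can give it any value.

Choose that block to be $\Phi_{10}\Phi_{00}^\dagger\Phi_{02}$. The Schur complement of $\Phi_{00}$ is then block diagonal, so the form is negative (semi)definite. This proves statement 3, and sufficiency in statement 1 for such $N$.

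In general, an orthogonal change gives $N=[N_r\ \ 0]$ with $N_r$ of full column rank $r$. Write $L=[L_r\ \ L']$ and let $\theta_r$ be the truncated variable. Then
$$F(\theta,\gamma)=F(\theta_r,\gamma)+\operatorname{diag}\big(0,0,\operatorname{tr}(RL'L'^\top)\big),\tag{3}$$
with no last term in the $\mathcal H_\infty$ case. Solve at order $r$ and append decoupled states $\dot\xi'=-\xi'$. This finishes statement 1.

For statement 2, the set $\{Y\succeq X^{-1}\}$ is convex, and $\gamma^{-1}YWY$ is jointly matrix convex. This settles the $\mathcal H_\infty$ case. For LQG, let $S=I+N^\top XN$, so that $X-Y^{-1}=XNS^{-1}N^\top X$. Given matrices $G$ and $G'$, there is an $L$ with $G=-LN^\top X$ and $LSL^\top\preceq G'$ exactly when
$$\begin{bmatrix}G'&G\\G^\top&X-Y^{-1}\end{bmatrix}\succeq0 .$$
The remaining conditions are $F_1\prec0$ and
$$AX+XA^\top+BG+G^\top B^\top+\gamma^{-1}W\prec0,\qquad\operatorname{tr}(QX)+\operatorname{tr}(RG')<\gamma .$$
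All are convex in $(X,Y,G,G',\gamma)$, and none involves $q$. ∎

### B.2 Proof of Theorem 4.1

**Lemma B.1.** *For $0<\gamma_1\le\gamma_2<\infty$, the set $\mathcal K=\{(\theta,\gamma):F\preceq0,\ \gamma_1\le\gamma\le\gamma_2\}$ is compact.*

*Proof.* On $\mathcal K$ we have $A^\top Y+YA+\gamma^{-1}YWY\preceq\gamma C^\top V^{-1}C$. Suppose $Y$ is unbounded, and let $\bar Y\succeq0$ be a limit of $Y/\|Y\|$. Dividing by $\|Y\|^2$ gives $W\bar Y=0$. Dividing by $\|Y\|$ gives $A^\top\bar Y+\bar YA\preceq0$, which makes $\ker\bar Y$ invariant under $A$. Controllability forces $\bar Y=0$, a contradiction.

The dual argument bounds $X$ in the $\mathcal H_\infty$ case. For LQG, $F_3\le0$ bounds $\operatorname{tr}(QX)$ and $LS^{1/2}$. Since $XNS^{-1}N^\top X\preceq X$, we get $\|LN^\top X\|=O(\|X\|^{1/2})$. A normalized limit $\bar X$ would again satisfy $Q\bar X=0$ and $A\bar X+\bar XA^\top\preceq0$, contradicting observability.

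So $X$, $Y$, $N$ and $L$ are bounded, and $Y-NN^\top=X^{-1}$ is uniformly positive definite. ∎

We next record a consequence of Assumption 1. On $\ker C_{\rm cl}$, the first component lies in $\ker Q^{1/2}$ and $A_{\rm cl}$ acts on it as $A$. A dual statement holds on $\ker B_{\rm cl}^\top$. Therefore:

> **(H)** Every $A_{\rm cl}$-invariant subspace of $\ker C_{\rm cl}$, and every $A_{\rm cl}^\top$-invariant subspace of $\ker B_{\rm cl}^\top$, has zero first component.

**Lemma B.2.** *Let $N$ have full column rank and $\Phi(K,P(Y,N),\gamma)\preceq0$. In the $\mathcal H_\infty$ case, $K$ is stabilizing. In the LQG case, $K$ is stabilizing provided $C_{\rm cl}$ annihilates every eigenvector of $A_{\rm cl}$ with imaginary eigenvalue.*

*Proof.* The spectrum lies in the closed left half-plane. Suppose $A_{\rm cl}\bar x=j\omega\bar x$ with $\bar x=(x,\xi)$. The form of $\Phi$ vanishes at $(\bar x,0)$, so this vector lies in $\ker\Phi$. Hence $B_{\rm cl}^\top P\bar x=0$ and $A_{\rm cl}^\top P\bar x=-j\omega P\bar x$.

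Also $C_{\rm cl}\bar x=0$, by the last block row of $\Phi$ or by hypothesis. Now (H) gives $Yx+N\xi=0$ and $x=0$. Thus $\bar x=0$. ∎

At a point with $F\preceq0$, call $\vartheta$ an *inward direction* if $D_\theta F[\vartheta]$ is negative definite on $\ker F$.

**Lemma B.3.** *If $F(\theta,\gamma)\preceq0$ and there is no inward direction, then $\gamma$ is a stationary value of $J_q$.*

*Proof.* **Step 1 (a multiplier).** Separate the restrictions of $D_\theta F[\vartheta]$ to $\ker F$ from the open negative cone. This gives a nonzero block diagonal $\Lambda\succeq0$ with
$$F\Lambda=0,\qquad D_\theta\langle\Lambda,F\rangle=0 .$$
Its blocks are $\Lambda_1,\Lambda_2$ and, for LQG, a scalar $\lambda$.

Reduce to $\theta_r$ as in (3). For LQG, the derivative in $L'$ gives $\lambda L'=0$. So in both cases $\Lambda$ is also a multiplier at $\theta_r$. Until Step 5 we work at order $r$, where $N$ has full column rank.

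**Step 2 (transfer to the policy).** Lemma 3.1 gives $K$ with $\Phi\preceq0$. Let $M=\sum_iE_i\Lambda_iE_i^\top$, with the extra diagonal entry $\lambda$ for LQG. Then $M\succeq0$ and $M\neq0$. By (2), $\langle M,\Phi\rangle=0$, so $\Phi E_i\Lambda_i=0$ and $\Phi M=0$.

Differentiate (2) and pair it with $\Lambda_i$. The terms containing derivatives of $E_i$ vanish. Hence, with $M$ frozen, $\langle M,\Phi\rangle$ has zero derivative in $(K,Y,N)$.

Its derivative along similarity transformations also vanishes, since they act by congruence and $\Phi M=0$. These transformations move $P_{22}$ in every direction. So $(K,P)$ is a critical point of $\langle M,\Phi(\cdot,\cdot,\gamma)\rangle$.

**Step 3 (the $\mathcal H_\infty$ case).** By Lemma B.2, $K$ is stabilizing, and $J_r(K)\le\gamma$ by the nonstrict bounded real lemma. We decompose $M$ by frequency, following [15].

Write $M=\Upsilon\Upsilon^\top$ with row blocks $\Upsilon_x,\Upsilon_d,\Upsilon_z$, and put $\Upsilon'=A_{\rm cl}\Upsilon_x+B_{\rm cl}\Upsilon_d$. Criticality in $P$ says $\Upsilon'\Upsilon_x^\top+\Upsilon_x\Upsilon'^\top=0$. Therefore $\Upsilon_x+\Upsilon'=(\Upsilon_x-\Upsilon')O$ for some orthogonal $O$.

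Applying $\Upsilon$ to an orthonormal eigenbasis of $O$ gives $M=\sum_k\nu_k\nu_k^*$ with $\nu_k=(\bar x_k,d_k,z_k)\in\ker\Phi$. For each $k$, either $A_{\rm cl}\bar x_k+B_{\rm cl}d_k=j\omega_k\bar x_k$ with $\omega_k$ real, or $\bar x_k=0$, in which case we set $\omega_k=\infty$.

Let $\mathbf R_k=(j\omega_kI-A_{\rm cl})^{-1}$, read as $0$ at infinity. Together with the rows of $\Phi\nu_k=0$, this gives
$$\bar x_k=\mathbf R_kB_{\rm cl}d_k,\quad P\bar x_k=\mathbf R_k^*C_{\rm cl}^\top z_k,\quad \mathbf T(j\omega_k)d_k=\gamma z_k,\quad \mathbf T(j\omega_k)^*z_k=\gamma d_k .$$
In particular $\|d_k\|=\|z_k\|$, and the $d_k$ are not all zero. The smooth function
$$\varphi(K')=\sum_k\operatorname{Re}\big(z_k^*\mathbf T(K',j\omega_k)d_k\big)\Big/\sum_k\|d_k\|^2$$
satisfies $\varphi\le J_r$ and $\varphi(K)=\gamma$. The first variation of its numerator is
$$\sum_k\operatorname{Re}\Big[z_k^*(\delta C_{\rm cl}\bar x_k+\delta D_{\rm cl}d_k)+(P\bar x_k)^*(\delta A_{\rm cl}\bar x_k+\delta B_{\rm cl}d_k)\Big]=\tfrac12\langle M,\delta\Phi\rangle=0 .$$
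Thus $J_r(K)=\gamma$, and $J_r$ is touched from below at $K$ by a function with zero gradient. So $K$ is Clarke stationary.

**Step 4 (the LQG case).** Let $\Phi_0$ be the first block of $\Phi$, and put
$$\Sigma=P^{-1},\qquad E=\begin{bmatrix}\Sigma\\\gamma^{-1}B_{\rm cl}^\top\end{bmatrix},\qquad\mathcal L=E^\top\Phi_0E=A_{\rm cl}\Sigma+\Sigma A_{\rm cl}^\top+\gamma^{-1}B_{\rm cl}B_{\rm cl}^\top .$$
Since $\ker\Phi_0\subset\operatorname{im}E$, the first block of $M$ is $EHE^\top$ with $H\succeq0$ and $\mathcal LH=0$. As in Step 2, the derivative of $E$ does not contribute. So $(K,\Sigma)$ is a critical point, with value zero, of
$$\langle H,\mathcal L\rangle+\lambda\big(\operatorname{tr}(C_{\rm cl}\Sigma C_{\rm cl}^\top)-\gamma\big).\tag{4}$$
The derivative in $\Sigma$ gives
$$A_{\rm cl}^\top H+HA_{\rm cl}+\lambda C_{\rm cl}^\top C_{\rm cl}=0 .\tag{5}$$

Suppose $\lambda=0$. Then (5) makes $\operatorname{im}H$ invariant under $A_{\rm cl}^\top$, and (4) gives $B_{\rm cl}^\top H=0$. By (H), $H=\operatorname{diag}(0,H_{22})$. The derivative in $A_K$ gives $H_{22}\Sigma_{22}=0$. Hence $M=0$, a contradiction.

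We may therefore take $\lambda=1$. Equation (5) verifies the hypothesis of Lemma B.2, so $K$ is stabilizing and $H$ is its observability Gramian. The vanishing of (4) now reads $J_r(K)^2=\gamma^2$.

Let $X_K$ be the controllability Gramian. The gradient of $J_r^2$ is $\gamma$ times the $K$-gradient of (4), evaluated with $X_K/\gamma$ in place of $\Sigma$ [1, Lemma 4.2]. The difference
$$\tilde X=\Sigma-X_K/\gamma=-\int_0^\infty e^{A_{\rm cl}t}\mathcal Le^{A_{\rm cl}^\top t}\,dt$$
has range in the unobservable subspace $\ker H$. So $H\tilde X=0$ and $C_{\rm cl}\tilde X=0$, and the two gradients agree. Thus $K$ is stationary.

**Step 5 (return to order $q$).** Append decoupled states $\dot\xi'=-\xi'$. The first variation of $\mathbf T$ at the augmented policy involves only the block $K$. It is therefore stationary with the same cost, as in [1, Theorems 4.4, 5.3]. ∎

*Proof of Theorem 4.1.* Let $\Theta(\gamma)=\{\theta:F(\theta,\gamma)\prec0\}$. This set equals $\Omega_q(\gamma)$, or projects onto it with convex fibers. By Theorem 3.1 and Lemma A.1, it suffices to prove statement 1 for $\Theta$.

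Assume first that $\gamma_2<\infty$. By Lemma B.3, every point of $\mathcal K$ has an inward direction $\vartheta$. After scaling it,
$$D_\theta F[\vartheta]-\partial_\gamma F\prec0\quad\text{on }\ker F .\tag{6}$$
This condition is convex in $\vartheta$ and persists at nearby points of $\mathcal K$. By Lemma B.1, a partition of unity gives a smooth compactly supported field $\vartheta(\theta,\gamma)$ satisfying (6) on $\mathcal K$.

For $\gamma_1\le a'\le a\le\gamma_2$, let $\psi_{a,a'}$ be the flow of $\dot\theta=\vartheta$, $\dot\gamma=-1$ from level $a$ to level $a'$. It maps $\Theta(a)$ into $\Theta(a')$. Otherwise, at the first time $F$ became singular, some $\nu^\top F\nu$ would reach zero from below with negative derivative, which is impossible.

The map $\psi_{\gamma_2,\gamma_1}$ is a homotopy inverse of the inclusion. The two homotopies are $a\mapsto\psi_{\gamma_2,a}$ on $\Theta(\gamma_2)$ and $a\mapsto\psi_{a,\gamma_1}$ on $\Theta(\gamma_1)$.

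For $\gamma_2=\infty$, every compact subset of $\mathcal C_q$ lies in a finite sublevel set. The inclusion is thus a weak equivalence, and Whitehead's theorem applies.

For statement 2, take $\theta_k\in\Theta(\gamma_k)$ with $\gamma_k\downarrow J_q^\star>0$. By Lemma B.1, a subsequence converges to some $\theta$ with $F(\theta,J_q^\star)\preceq0$. An inward direction would give $F(\theta+t\vartheta,J_q^\star)\prec0$ for small $t>0$, and hence a policy of cost below $J_q^\star$. So there is none, and Lemma B.3 gives a policy of cost $J_q^\star$. ∎

### B.3 Proof of Theorem 5.1

**Step 1 (a continuous choice of realization).** We construct a continuous section $h$ of $\pi:\mathcal C_q/O(q)\to\mathcal Z_q$, using the argument of [16, 17]. Call $K$ *balanced* if
$$A_KA_K^\top-A_K^\top A_K+B_KB_K^\top-C_K^\top C_K=0 .\tag{7}$$
This says that $\|K\|_F^2$ is critical along the similarity orbit. Every nonempty fiber of $\pi$ is closed, so it has a point of least norm, which is balanced.

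Write a balanced policy in orthonormal coordinates adapted to its controllable subspace. The trace of the uncontrollable block of (7) is $-\|A_{12}\|_F^2-\|C_2\|_F^2$. So that part decouples, and its state matrix is normal. Applying the dual argument as well, $K$ is an orthogonal sum of a minimal balanced policy and a decoupled normal matrix.

The vector $\pi(K)$ determines the spectrum of the normal part, and hence that part up to orthogonal similarity. Two minimal balanced realizations $K_1,K_2$ of one transfer matrix satisfy $K_2=\mathscr T_{Ue^Z}(K_1)$ with $U$ orthogonal and $Z$ symmetric. The function $t\mapsto\|\mathscr T_{e^{tZ}}(K_1)\|_F^2$ is a nonnegative combination of exponentials, with zero derivative at $0$ and $1$. All its exponents therefore vanish, which gives $\mathscr T_{e^Z}(K_1)=K_1$. So each fiber contains exactly one $O(q)$-orbit of balanced policies.

The map $\pi$ is also proper on balanced policies. Indeed, the nonleading coefficients of $a_K$ and the coefficients of $a_K(\mathbf K-D_K)$ are homogeneous of positive degree in $(A_K,B_K,C_K)$. An unbounded sequence with bounded image would rescale to a nonzero balanced policy with $a_K=s^q$ and $\mathbf K=0$. Such a policy is a normal nilpotent matrix, hence zero, a contradiction.

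A proper continuous bijection of this kind is a homeomorphism. Its inverse, restricted to $\mathcal Z_q$, is $h$.

**Step 2 (contractibility).** Through $h$ and $\pi$, each sublevel set in $\mathcal Z_q$ is a retract of $S_q(\gamma)/O(q)$. By Theorem 3.1, this space is homotopy equivalent to $\Omega_q(\gamma)/O(q)$.

For $q\ge n$, the map $(Y,N)\mapsto(X,Y)$ identifies the latter with $\mathcal D(\gamma)$. Its continuous inverse is given by
$$N(X,Y)=\big[(Y-X^{-1})^{1/2}\ \ 0\big].$$
Since $\mathcal D(\gamma)$ is nonempty and convex, statement 1 follows.

**Step 3 (Jensen paths).** Put $e=\varepsilon/2$. Lemma A.1 gives continuous equivariant maps $P(K)$ and $\kappa(Y,N,\gamma)$ with
$$\Phi\big(K,P(K),J_q(K)+e\big)\prec0,\qquad\Phi\big(\kappa(Y,N,\gamma),P(Y,N),\gamma\big)\prec0 .$$
The second is defined whenever $(X,Y,\gamma)\in\mathcal D$. Let $\bar\kappa(X,Y,\gamma)$ be the class of $\kappa(Y,N(X,Y),\gamma)$ in $\mathcal C_q/O(q)$. It is continuous on $\mathcal D$ and has cost below $\gamma$.

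Starting from $K$, apply the similarities $P(K)_{22}^{t/2}$ for $0\le t\le1$. The certificate becomes some $P(Y,N)$. Then move linearly to $\kappa(Y,N,J_q(K)+e)$.

This initial path is continuous and equivariant in $K$, and its cost stays below $J_q(K)+e$. Modulo $O(q)$, it ends at $\bar\kappa(\omega(K))$, where $\omega(K)=(X,Y,J_q(K)+e)\in\mathcal D$.

Given $\zeta_0,\zeta_1$, let $K_i=h(\zeta_i)$ and
$$\delta=\min\Big\{\tfrac14,\ \frac{e}{1+|J_q(\zeta_0)-J_q(\zeta_1)|}\Big\}.$$
Define $\Gamma$ as the image under $\pi$ of the following concatenation:

- on $[0,\delta]$, the initial path of $K_0$;
- on $[\delta,1-\delta]$, the path $\bar\kappa\big((1-\tau)\omega(K_0)+\tau\omega(K_1)\big)$, with $\tau=(t-\delta)/(1-2\delta)$;
- on $[1-\delta,1]$, the reversed initial path of $K_1$.

Set $\tau=0$ on the first interval and $\tau=1$ on the last. Throughout, the cost is below $(1-\tau)J_q(\zeta_0)+\tau J_q(\zeta_1)+e$, and $|\tau-t|\le\delta$. This gives (1). ∎

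### B.4 Proof of Theorem 5.3

Let $\mathcal E_q=\Omega_q(\gamma_2)\setminus\Omega_q(\gamma_1)$. Call a space *null* if its $H_c^*$ vanishes. By Theorem 3.1 and Fact A.2, order $q$ has no transition exactly when $\mathcal E_q$ is null.

The set $\mathcal E_q$ is the fixed set of an involution of $\mathcal E_{q+1}$. So Fact A.1 proves statement 1.

For statement 2, define
$$\mathcal B_r=\{(X,Y)\in\mathcal D(\gamma_2)\setminus\mathcal D(\gamma_1):\operatorname{rank}(Y-X^{-1})=r\}.$$
For $r\le\min(n,q)$, the part $\mathcal E_q^r$ of $\mathcal E_q$ where $\operatorname{rank}N=r$ is a fiber bundle over $\mathcal B_r$. Its fiber is $\mathrm{St}(r,q)$ and its structure group is $O(r)$.

**Claim.** *The set $\mathcal E_q^r$ is null if and only if $\mathcal B_r$ is null.*

Consider the Leray spectral sequence
$$H_c^i(\mathcal B_r;\mathcal H^j)\Rightarrow H_c^{i+j}(\mathcal E_q^r),$$
where $\mathcal H^j$ is the local system of fiber cohomology. Its monodromy factors through $\pi_0O(r)$, a group of order at most two. Over $\mathbb F_2$, it therefore has a finite filtration with constant quotients $\mathbb F_2$. If $\mathcal B_r$ is null, all terms vanish.

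Otherwise, let $i$ be the largest degree with $H_c^i(\mathcal B_r)\ne0$, and $j$ the largest with $\mathcal H^j\neq0$. By the filtration, all terms of base degree above $i$ vanish, and $H_c^i(\mathcal B_r;\mathcal H^j)$ surjects onto $H_c^i(\mathcal B_r)$. No nonzero differential enters or leaves this corner term. So $\mathcal E_q^r$ is not null, which proves the claim.

Now suppose order $n-1$ has no transition. By statement 1, $\mathcal E_r$ is null for all $r\le n-1$. We show by induction that $\mathcal B_r$ is null for these $r$.

If $\mathcal B_0,\dots,\mathcal B_{r-1}$ are null, then so are $\mathcal E_r^0,\dots,\mathcal E_r^{r-1}$. The sets $\{\operatorname{rank}N\le k\}$ are closed, so the long exact sequences for $H_c^*$ give $H_c^*(\mathcal E_r^r)\cong H_c^*(\mathcal E_r)=0$. By the claim, $\mathcal B_r$ is null.

Finally, $\mathcal B_n$ is the difference of the two nested open convex sets $\mathcal D(\gamma_i)\cap\{Y\succ X^{-1}\}$. Both are nonempty because $\gamma_1>J^\star$, so $\mathcal B_n$ is null by Fact A.2.

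Thus every $\mathcal B_r$ is null. By the claim and the same exact sequences, every $\mathcal E_q$ is null, and no order has a transition. ∎
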